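# On Categorial Grammars Reachable in Few Unification Steps and the Limits of Their Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa Florêncio and Fernau asked whether at most $u$ unification steps can turn the general form of a sample into a categorial grammar of value at most $k$. For both structures and strings, they stated that this is fixed-parameter tractable in $u+k$ for the sum-value, and in $u+k+|\Sigma|$ for the max-value, where $\Sigma$ is the alphabet.

We determine, under standard complexity assumptions, which of the parameters accompanying $u$ can be removed. For the max-value problem on strings, $|\Sigma|$ cannot be removed: over unbounded alphabets, the problem is NP-complete for two strings, $k=3$ and a *single* unification step. For structures it can: we give an algorithm with running time $(u+k)^{O(u)}$ times a polynomial. The order of this exponent is optimal under the Exponential Time Hypothesis, even for one letter. The parameter $k$ can never be removed. All four problems are W[1]-hard in $u+|\Sigma|$, and the max-value problem for structures over unbounded alphabets is W[3]-hard in $u$.

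We also show that the bounds on the sample size used in the original tractability proofs fail, and we repair these proofs. For the sum-value and $u,k\ge2$, the largest positive instances have size $(u+1)k+\Theta(u^2)$.

*Keywords:* grammar induction, categorial grammar, unification, parameterized complexity, common supersequences

## 1. Introduction

We study the following question about learning classical categorial grammars. Given a finite sample $D$ and numbers $u$ and $k$, can a grammar of value at most $k$ be obtained from the general form of $D$ by unifying at most $u$ pairs of types?

Learning by unification goes back to Buszkowski and Penn [1] and was developed by Kanazawa [2]. Without a bound on $u$, the consistency problem for $k$-valued grammars and structures is NP-hard [3]. Costa Florêncio and Fernau [4] showed that it is W[2]-hard in $k$, and introduced $u$ in order to regain tractability. All four positive complexity results of their paper [4, Thms. 24–27] use this parameter, together with $k$ and, in two cases, $|\Sigma|$. They also suggest studying $u$ on its own. To our knowledge these are still the best results on the step-bounded problems. The lower bounds in [4, Cor. 23] concern variants in which the number of steps is unrestricted.

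The difficulty is that one step can do a great deal. Unifying two long types identifies many variables, so that many other type assignments coincide at no further cost. We describe this side effect and obtain the following results.

- **Sample size.** The proofs in [4] reject samples larger than $u+k$, or $u+k|\Sigma|$ for the max-value. This is unsound (Ex. 3). The four theorems remain true, by a bound that is tight for the sum-value up to the coefficient of $u^2$ (Thm. 7).
- **Structures.** The max-value problem is fixed-parameter tractable in $u+k$ over arbitrary alphabets (Thm. 9). In $u$ alone it is W[3]-hard (Thm. 10). Over one letter it is still W[1]-hard, and the Exponential Time Hypothesis excludes an exponent $o(u)$ (Thm. 11).
- **Strings.** Over unbounded alphabets, the max-value problem is NP-complete for all fixed $u\ge1$ and $k\ge3$ (Thm. 15). Both string problems are W[1]-hard in $u+|\Sigma|$ (Thm. 16).

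Assuming FPT $\ne$ W[1], this decides fixed-parameter tractability for each of the four problems and each subset of $\{u,k,|\Sigma|\}$ that contains $u$.

The results for strings connect unification with sequence alignment. The hardness of the alignment problems themselves is known. It is due to Dvorský [5] and Blin et al. [6] for two sequences with repeated letters (see also Jiang [7]), and to Pietrzak [8] for supersequences over a fixed alphabet.

We write $N=\|D\|$ for the number of letter occurrences in $D$. The alphabet $\Sigma$ consists of the letters in $D$ and is part of the input.

## 2. Grammars and Unification Steps—Definitions and an Example

*Types* are built from the constant $t$ and from variables by the operators $/$ and $\backslash$. We write $B|A$ for either $B/A$ or $A\backslash B$, and call $B$ its *result* and $A$ its *argument*. A grammar $G$ assigns to each letter $a$ a finite set of types, whose cardinality is $v(a)$. The *max-value* of $G$ is $\max_a v(a)$, and its *sum-value* is $\sum_a v(a)$.

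A *structure* is a letter, a term $\mathtt{fa}(s,s')$ with functor $s$, or a term $\mathtt{ba}(s',s)$ with functor $s$. Its *yield* is its string of leaves. The leaves of a sample of structures are called *occurrences*.

Every structure arises from one leaf $\nu$, its *head*, by successively attaching argument structures $s_1,\dots,s_m$, where $m\ge0$. The heads $c_1,\dots,c_m$ of these structures are the *dependents* of $\nu$, and $\nu$ is their *governor*. The same terms apply recursively within the $s_i$. The head of a member of $D$ is a *root*. The *span* of $\nu$ consists of $\nu$ and its iterated dependents, and is an interval of the yield. If all arguments are attached by $\mathtt{fa}$ and the head letter is $a$, we write the structure as $a(s_1,\dots,s_m)$.

Put $x_\nu=t$ for each root, and choose a distinct variable $x_\nu$ for every other occurrence. The *general form* $\mathrm{GF}(D)$ assigns to the letter of $\nu$ the type
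$$\tau(\nu)=(\cdots(x_\nu|x_{c_m})\cdots)|x_{c_1},$$
with $/$ for dependents on the right and $\backslash$ for dependents on the left. It has exactly $N$ assignments. The *host* $H(c_i)$ is the subtype of $\tau(\nu)$ whose argument is $x_{c_i}$. Note that a variable $x_c$ appears only in the types of $c$ and of its governor.

**Def. 1** *A* unification step *chooses two unifiable types assigned to one letter and applies their most general unifier to the whole grammar.*

Thus a step is a chosen pair of types, as in the algorithm of [4, Thm. 24]. Charging instead for every assignment that disappears would give a different parameter, which we do not study.

**Def. 2** *An instance of* FL-MAX *(*FL-SUM*) is a finite set $D$ of structures together with numbers $u$ and $k$. It is positive if at most $u$ unification steps lead from $\mathrm{GF}(D)$ to a grammar of max-value (sum-value) at most $k$. In* L-MAX *and* L-SUM*, $D$ is a set of strings, and one may first choose for each string a structure with that yield.*

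These are the four $u$-STEP CONSISTENCY problems of [4, Sec. 9].

**Ex. 3** *The structure $a(a(b,b),a(b,b))$ has seven leaves. Two steps unify the types of $a$ and give $a\mapsto(t/t)/t$, $b\mapsto t$. With $u=k=2$ this is a positive instance, although $7>u+k|\Sigma|>u+k$. The same holds for its yield.*

The proof of [4, Thm. 24] observes that at most $N-k$ steps are needed, and then treats this number as a lower bound. The example shows that it is not one.

A *plan* is a set $E$ of pairs $\{\nu,\nu'\}$ of distinct occurrences of equal letters such that the equations $\tau(\nu)=\tau(\nu')$ are simultaneously unifiable. We write $\sigma_E$ for their most general unifier and $G_E=\sigma_E[\mathrm{GF}(D)]$. Most general unifiers can be computed one equation at a time, in any order. Hence, up to renaming, the grammars reachable in at most $u$ steps are exactly the $G_E$ with $|E|\le u$. We also view $E$ as a graph on all occurrences, and call its non-isolated vertices *touched*.

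Types are stored as directed acyclic graphs, so unification and comparison take polynomial time [9]. As usual, we choose most general unifiers $\rho$ that involve only the variables of the equations. This gives the following property.

(R) If the variable $z$ does not appear in the equations, then $\rho(A)=z$ holds exactly for $A=z$.

## 3. Complexity Notions

For FPT, parameterized reductions and the classes W[1] $\subseteq$ W[2] $\subseteq$ W[3], see [10, 11]. The Exponential Time Hypothesis (ETH) states that 3-SAT has no algorithm subexponential in the number of variables. We use four known results.

1. Deciding whether an $n$-vertex graph has a clique of size $q$ is W[1]-hard in $q$ [10]. Under ETH it cannot be done in time $f(q)n^{o(q)}$ for any computable $f$ [12].
2. Deciding whether a formula $\bigwedge_{g\in I}\bigvee_{y\in Y_g}\bigwedge_{i\in C_{g,y}}\neg z_i$ has a satisfying assignment with exactly $u$ true variables is W[3]-hard in $u$. This is antimonotone 3-normalized weighted satisfiability [10], [11, Ch. 7].
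3. Under ETH, 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [13].
4. For some fixed alphabet $\Gamma$, deciding whether $q$ words over $\Gamma$ have a common supersequence of length at most $\lambda$ is W[1]-hard in $q$ [8].

## 4. The Effect of Few Unification Steps

In Def. 4 and Lemmas 5 and 6, let $u\ge1$, let $E$ be a plan with $|E|\le u$, and let $\sigma=\sigma_E$.

**Def. 4** *Partition the non-root occurrences into* columns *as follows. Two occurrences $c,c'$ with touched governors share a column if $\sigma H(c)=\sigma H(c')$. An occurrence with an untouched governor forms a column by itself. A column is* bound *if it has a touched member, and* free *otherwise.*

*The* key *of an occurrence with dependents is its first dependent $c_1$. A non-root without dependents is its own key. An occurrence is* exceptional *if it has a key in a bound column.*

**Lem. 5**

(a) *The bound columns have at most $4u^2$ members in total, and at most $8u^2$ occurrences are exceptional.*

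(b) *For each free column $C$ there is a variable $z_C$ such that $\sigma(x_c)=z_C$ if and only if $c\in C$.*

(c) *Let $Y$ be the set of governors of a free column $C$. Any connected component of $E$ that is contained in $Y$ equals $Y$. Moreover $|C|\le u+1$, and in case of equality $Y$ is the set of all touched occurrences.*

**Proof.** (a) The hosts of two dependents of one governor are properly nested, so their images differ. Hence the members of a column have distinct governors, and there are at most $2u$ of them. At most $2u$ columns are bound. An occurrence can be the key only of itself and of its governor.

(b) If $C=\{c\}$ and the governor of $c$ is untouched, then $x_c$ does not appear in the equations, and (R) applies.

Otherwise the members of $C$ have a common host image $H$, so their variables have a common image $z_C$, the argument of $H$. Take a new variable $z$. Define a map $\varphi$ on types that fixes $t$ and all variables, preserves operators, and satisfies
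$$\varphi(B|A)=\begin{cases}\varphi(B)|z&\text{if }B|A=H,\\ \varphi(B)|\varphi(A)&\text{otherwise.}\end{cases}$$
Put $\sigma^*(x_c)=z$ for $c\in C$, and $\sigma^*(x_c)=\varphi(\sigma x_c)$ for $c\notin C$.

Let $\nu$ be touched. Then $\nu\notin C$, so $\sigma^*(x_\nu)=\varphi(\sigma x_\nu)$. A dependent $d$ of $\nu$ lies in $C$ exactly if $\sigma H(d)=H$. Induction through the hosts in $\tau(\nu)$, from the innermost outwards, therefore gives $\sigma^*\tau(\nu)=\varphi(\sigma\tau(\nu))$.

Thus $\sigma^*$ is a unifier, and $\sigma^*=\theta\circ\sigma$ for some $\theta$. Since $\theta(z_C)=z$, the type $z_C$ is a variable. For $c\notin C$ we have $\sigma^*(x_c)\ne z$, and hence $\sigma(x_c)\ne z_C$.

(c) We may assume $|C|\ge2$, so that all of $Y$ is touched. Let $K\subseteq Y$ be a component. Let $\sigma'$ agree with $\sigma$, except that it sends $x_c$ to a new variable $z$ whenever $c\in C$ has its governor in $K$.

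As $C$ is free, this affects the equations only in the types $\tau(\nu)$ with $\nu\in K$. These types have equal images under $\sigma$. Each image is changed in the same place, namely the argument of the unique copy of $H$ on its chain of iterated results. So $\sigma'$ is a unifier. Being an instance of $\sigma$, it is constant on $\{x_c:c\in C\}$. Hence $K=Y$.

If $Y$ is a component, it carries at least $|C|-1$ edges. Otherwise each component meeting $Y$ has a vertex outside $Y$, and together these components carry at least $|C|$ edges. The remaining claims follow. □

Call two distinct occurrences *merged* if they have the same letter and the same type in $G_E$.

**Lem. 6** *If two non-exceptional occurrences are merged, their keys are distinct members of one free column. If one of the two is untouched, then it has no dependents and its governor is touched.*

**Proof.** Let $\nu$ be non-exceptional. The type $\sigma\tau(\nu)$ is complex if $\nu$ has dependents. It is a variable if $\nu$ is a non-root without dependents, by Lemma 5(b). It is $t$ if $\nu$ is a one-leaf member of $D$. So two such occurrences that are merged are of the same kind. The third kind is impossible, since $D$ is a set.

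For the first two kinds, the keys are distinct and their variables have the same image. By Lemma 5(b) they share a free column. This column has at least two members, so their governors are touched. An occurrence with dependents is the governor of its key, which gives the last claim. □

**Thm. 7** *If a grammar is reachable from $\mathrm{GF}(D)$ in at most $u$ steps, then the letters of any $\Delta\subseteq\Sigma$ occur in $D$ at most*
$$(u+1)\sum_{a\in\Delta}v(a)+8u^2$$
*times. Conversely, for all $u\ge1$ and $k\ge2$, both* FL-SUM *and* L-SUM *have a positive instance over two letters with $N=(u+1)k+u^2-u-1$.*

**Proof.** The case $u=0$ is clear. Otherwise, by Lemmas 6 and 5(c), each assignment stems from at most $u+1$ non-exceptional occurrences. Lemma 5(a) bounds the exceptional ones.

For the converse, let $m=u+k-2$, and let $s=a(b,\dots,b)$ have $m$ arguments. Consider $a(s,\dots,s,b,\dots,b)$ with $u$ copies of $s$ and $k-2$ copies of $b$. It has $1+(u+1)m$ leaves, which is the stated number. Unify the type of the root with that of each other $a$. Then $a$ has one type, while $b$ has the type $t$ and $k-2$ variables. □

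We can now restore Thms. 24–27 of [4].

**Cor. 8** *Let $K=k$ for the sum-value and $K=k|\Sigma|$ for the max-value. For $u\ge1$, all four problems can be solved in time $2^{O(u(u+K))}N^{O(1)}$. Moreover,* FL-SUM *can be solved in time $(u+k)^{O(u)}N^{O(1)}$.*

**Proof.** Reject if $N>(u+1)K+8u^2$. Otherwise try the at most $N^{2u}$ plans. For strings, do this for each of the at most $8^N$ choices of structures. □

## 5. Complexity Results for Structures

### *5.1. Removing the alphabet from the parameter*

Over an unbounded alphabet, positive instances of FL-MAX can be arbitrarily large for fixed $u$ and $k$. Still, any violation of the bound $k$ can be repaired in only a few places. This allows a bounded search tree.

**Thm. 9** FL-MAX *can be solved in time $(u+k)^{O(u)}N^{O(1)}$ over arbitrary alphabets.*

**Proof.** Let $u,k\ge1$. By Theorem 7 we may reject if some letter occurs more than $R=(u+1)k+8u^2$ times.

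Start from the empty plan. At a plan $F$, accept if $G_F$ has max-value at most $k$. Otherwise, abandon the branch if $|F|=u$. If $|F|<u$, choose a letter with $k+1$ distinct types $A_0,\dots,A_k$ in $G_F$.

For each unifiable pair $A_i,A_j$, descend simultaneously into unequal corresponding subtypes until one of them is a variable. Call this variable $z_{ij}$ and the other subtype $B_{ij}$. Branch to all plans $F\cup\{\{\mu,\mu'\}\}\ne F$ such that some $z_{ij}$ appears in $\sigma_F\tau(\mu)$.

We first count the branches. By Lemma 5, a given variable appears in $\sigma_F(x_c)$ only if $c$ lies in a bound column or in one particular free column. There are at most $4u^2+u+1\le6u^2$ such $c$. Each $x_c$ appears in two of the types $\tau(\mu)$, and each $\mu$ has at most $R$ possible partners. So there are at most $12u^2(k+1)^2R$ branches. The depth is at most $u$, which gives the time bound.

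For correctness, let $E\supseteq F$ be a solution, where $F$ is not one. Up to renaming, $\sigma_E=\rho\circ\sigma_F$, where $\rho$ is the most general unifier of the $\sigma_F$-images of the equations of $E\setminus F$. Some $i\ne j$ satisfy $\rho(A_i)=\rho(A_j)$. Then $\rho(z_{ij})=\rho(B_{ij})$, although $B_{ij}\ne z_{ij}$. By (R), $z_{ij}$ appears in one of these equations. Hence some branch adds a pair of $E\setminus F$, and by induction the search accepts. □

### *5.2. Explanation of the constructions*

Both lower bounds use a *table*. This is a sample whose members, the *rows*, have the same head letter and the same number of forward arguments. We call these arguments *cells* and their indices *positions*.

Unifying roots partitions the rows into blocks. Within a block, equal one-letter cells in the same position become merged. A partition $P$ costs
$$\operatorname{rank}(P)=\sum_{B\in P}(|B|-1)$$
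steps. Every position is repeated many times, so that steps spent elsewhere cannot compensate for a bad partition. The first construction also uses padding to bring different letters to a common bound, an idea taken from [4].

### *5.3. The constructions*

**Thm. 10** *Over unbounded alphabets,* FL-MAX *is* W[3]*-hard in $u$.*

**Proof.** Take a formula as in Section 3, with variables $z_1,\dots,z_n$ and $1\le u\le n$. The table has rows $0,\dots,n$ and head letter $h$. A *position $(b,X)$* has the letter $b$ in the rows of $X$, and in every other row a letter used nowhere else.

We use a letter $e$ and a letter $g$ for each $g\in I$. Their *demands* are $d_e=u$ and $d_g=(u-1)|Y_g|+1$. The positions are:

- $(e,\emptyset)$, which makes the rows distinct, and $(e,\{0,i\})$ for $1\le i\le n$;
- for each $g\in I$ and $y\in Y_g$, the position $(g,C_{g,y})$, and a position $(g,\{0,i\})$ for each $i\in\{1,\dots,n\}\setminus C_{g,y}$.

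Let $K$ be the number of cells so far. For each $b\in\{e\}\cup I$, add positions $(b,\{0\})$ until $b$ occurs exactly $K+d_b$ times. Finally, take $M=u+1$ copies of every position, with new single-use letters in each copy. Put $k=MK$. The letter $h$ and the single-use letters occur at most $k$ times.

If roots are unified according to a partition $P$, then $b$ has exactly $M(K+d_b-s_P(b))$ types, where
$$s_P(b)=\sum_{(b,X)}\ \sum_{B\in P}\max(|X\cap B|-1,\,0)$$
and the outer sum ranges over the positions before copying. Any step on cells identifies two variables, and so lowers $v(b)$ by at most one. We may perform the steps on roots first, and $M>u$. Therefore the instance is positive exactly if some $P$ of rank at most $u$ satisfies $s_P(b)\ge d_b$ for all $b$.

Let $\{0\}\cup Z$ be the block of row $0$, where $0\notin Z$. Then $s_P(e)=|Z|$. So the demand of $e$ is met exactly if $|Z|=u$, in which case all other blocks are singletons. The positions belonging to $(g,y)$ then contribute
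$$\max(|C_{g,y}\cap Z|-1,\,0)+|Z\setminus C_{g,y}|$$
to $s_P(g)$. This equals $u$ if $C_{g,y}\cap Z=\emptyset$, and $u-1$ otherwise. Hence the demand of $g$ is met exactly if some $C_{g,y}$ avoids $Z$. This holds for all $g$ exactly if the assignment with true variables $\{z_i:i\in Z\}$ satisfies the formula. □

Over one letter, the max-value and the sum-value coincide, as do all the Hölder norms of [4, Sec. 5]. The next bound thus applies to all of them.

**Thm. 11** *Over a one-letter alphabet,* FL-MAX *and* FL-SUM *are* W[1]*-hard in $u$. Under* ETH *they cannot be solved in time $f(u)(k+N)^{o(u)}$ for any computable $f$.*

**Proof.** We ask for a clique of size $u+1\ge3$ in a graph with $n\ge u+1$ vertices and $m$ edges. We may assume that all degrees are at least two. Put
$$\beta=m(2n-2)-\binom{u+1}{2},\qquad M=10u^2(\beta+1)+n+1,\qquad k=n+M\beta.$$
The table has head letter $a$, a row for each vertex and $M$ positions for each edge. A cell is $a$ if its vertex lies on its edge, and $a(a)$ otherwise. The rows are distinct. Each position contains $2n-2$ occurrences.

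If there is a clique, unify the roots of its rows. This merges two cells in each of $M\binom{u+1}{2}$ positions and leaves at most $k$ types.

Now suppose there is no clique, and let $E$ be any plan with $|E|\le u$. Call a component of $E$ *pure* if it consists of roots. Partition the roots into the pure components and one further block for all remaining roots, if there are any. A pure component with $r$ roots has at least $r-1$ edges, and any other component with $r$ roots has at least $r$. So this partition $P$ has rank at most $u$.

It follows that $\sum_{B\in P}\binom{|B|}{2}\le\binom{u+1}{2}$, with equality only if $P$ has a block of size $u+1$. As there is no clique, at most $\binom{u+1}{2}-1$ edges of the graph lie within blocks.

Call a position *clean* if it contains no touched or exceptional occurrence. All but at most $10u^2$ positions are clean. Consider two merged occurrences in clean positions. By Lemma 6 they have no dependents, have touched governors, and share a free column $C$. The inner leaf of a clean cell $a(a)$ has an untouched governor, so both occurrences are one-letter cells. The position of such a cell is determined by the number of arguments separating its host image from the final result $t$. Hence both lie in the same position.

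Their rows also lie in the same block of $P$. This is clear if neither root is in a pure component. Suppose that one is in a pure component $K$. Then all roots in $K$ are touched and have equal types, so all govern members of $C$. By Lemma 5(c), $K$ contains the other root.

Thus different clean positions contribute disjoint sets of types. Each contributes $2n-2$ types, or at least $2n-3$ if its edge lies within a block. Choosing $M-10u^2$ clean positions for each edge gives
$$v(a)\ge(M-10u^2)(\beta+1)=k+1.$$
The reduction takes polynomial time and turns clique size $u+1$ into parameter $u$. Both claims follow. □

In particular, under ETH the exponent $O(u)$ in Theorem 9 cannot be replaced by $o(u)$.

## 6. Complexity Results for Strings

### *6.1. Explanation of the constructions*

Choosing structures for strings allows the learner to align them. The first lemma realizes a given alignment.

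**Lem. 12** *Suppose that each of $q$ distinct strings consists of the letter $h$ followed by $r$ non-empty pieces not containing $h$. For suitable structures, at most $q-1$ steps give a grammar in which $h$ has one type and one-letter pieces with the same index have the same type.*

**Proof.** Give the pieces arbitrary structures $s_1,\dots,s_r$, form $h(s_1,\dots,s_r)$ for each string, and unify the roots. □

The next two lemmas give a converse for arbitrary structures and steps. In both, fix structures for strings $W_1,\dots,W_q$ and a plan with at most $u$ pairs, where $u\ge1$. The *classes* of a set of occurrences are obtained by grouping merged occurrences together.

**Lem. 13** *Let $X$ be a set of untouched, non-exceptional occurrences. Suppose that, within each string, the members of $X$ that have no dependents and have a touched governor all have the same governor. Then no class of $X$ meets a string twice. Moreover, the words spelled by $X$ in $W_1,\dots,W_q$ have a common supersequence with exactly one position for each class, carrying the letter of that class.*

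**Proof.** Let $c$ belong to a non-singleton class. By Lemma 6, $c$ has no dependents, its governor is touched, and $\sigma H(c)$ depends only on the class. Let $\ell$ be the size of $\sigma H(c)$ as a term. Put $\eta(c)=1/\ell$ if its main operator is $/$, and $\eta(c)=-1/\ell$ otherwise.

On either side of a governor, hosts become strictly smaller as the dependents move further away. By the hypothesis, $\eta$ therefore increases strictly from left to right within each string. It is constant on each class, which proves the first claim.

Draw an arc from the class of $c$ to the class of $c'$ whenever $c'$ is the next member of $X$ after $c$ in its string. A walk can change strings only at a non-singleton class, so every directed cycle contains such a class. But $\eta$ increases strictly from each non-singleton class on a walk to the next one. Hence there is no cycle, and a topological ordering gives the supersequence. □

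All our strings will have the form $W_i=hS_{i1}\cdots S_{iM}$. Call an index $j$ *clean* if none of $S_{1j},\dots,S_{qj}$ contains a touched occurrence, an exceptional occurrence, or an endpoint of the span of a touched occurrence.

**Lem. 14** *All but at most $14u^2$ indices are clean. If $j$ is clean, then Lemma 13 applies to every set of occurrences in $S_{1j},\dots,S_{qj}$.*

**Proof.** At most $2u+8u^2+4u\le14u^2$ indices are excluded.

Let $j$ be clean. Suppose that $c,c'$ in $S_{ij}$ have no dependents and have distinct touched governors $p,p'$. The spans of $p$ and $p'$ meet $S_{ij}$ and have no endpoint there, so both contain it. They are therefore nested, say with $p'$ below $p$. The span of $p'$ lies in the span of one dependent of $p$. It contains $c$, so that dependent is $c$. But the span of $c$ is a single occurrence, whereas that of $p'$ contains both $p'$ and $c'$. This is a contradiction. □

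We also use a simple observation about *stripping*. Let $z$ be a common supersequence of $pw_1,\dots,pw_q$. Deleting the shortest prefix of $z$ that has $p$ as a subsequence leaves a common supersequence of $w_1,\dots,w_q$.

### *6.2. A single unification step*

Without a step bound, consistency with strings is trivial for max-value $k\ge2$, since one can assign $t$ and $t/t$ to every letter. With $u=0$ it is again trivial, since one only has to count letters. A single step makes it hard.

**Thm. 15** *For all fixed $u\ge1$ and $k\ge3$,* L-MAX *over unbounded alphabets is* NP*-complete, even for samples of two strings. Under* ETH *it cannot be solved in time $2^{o(|\Sigma|)}N^{O(1)}$.*

For fixed $u$ and $k$, the second claim matches the bound $2^{O(|\Sigma|)}N^{O(1)}$ of Corollary 8. The first half of the proof is a variant of the reductions for exemplar subsequences in [5, 6, 7]. We include it because we need its linear size.

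**Proof.** For membership in NP, guess the structures and the plan.

*From formulas to words.* Take a formula with $m$ clauses of three literals each. Let $\Gamma$ contain a letter $\#$, a letter $C$ for each clause, and letters $C_1,C_2,C_3$ for its three literal occurrences. For a variable $x$, let $P_x$ and $Q_x$ list the letters of its positive and negative occurrences, respectively. Put
$$w_1=\prod_xP_xQ_x\ \cdot\ \#\#\ \cdot\ \prod_C C\,C_1C_2\,C\,C_3,$$
$$w_2=\prod_xQ_xP_x\ \cdot\ \#\#\ \cdot\ \prod_C C_1\,C\,C_2C_3\,C.$$
Every letter occurs twice in each word. We prove two claims.

(i) *If the formula is satisfiable, some common subsequence contains every letter.*

From the block of $x$, take $P_x$ if $x$ is true and $Q_x$ otherwise. Then take $\#$. From the block of $C$, take one of $CC_2C_3$, $C_1CC_3$ and $C_1C_2C$, omitting a true literal.

(ii) *If some common supersequence contains every letter at most three times, the formula is satisfiable.*

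Fix embeddings of both words. Every letter has a *match*, that is, an occurrence in $w_1$ and one in $w_2$ with the same image. Matches do not cross. Because $\#$ has a match, every match of another letter lies within one variable block or one clause block.

The two copies of $C$ are preceded within their block by zero and two literal letters in $w_1$, and by one and three in $w_2$. So a match of $C$ prevents some $C_i$ from being matched in that block. This $C_i$ is matched in its variable block. No variable block has matches from both $P_x$ and $Q_x$. Hence the literals matched in variable blocks can all be made true, and this satisfies every clause.

*From words to samples.* Let $p$ contain every letter of $\Gamma$ exactly $k-3$ times. Let $M=14u^2+1$, and take disjoint copies $\Gamma_1,\dots,\Gamma_M$ of $\Gamma$. Obtain $S_{ij}$ by writing $pw_i$ over $\Gamma_j$ and inserting a new single-use letter before each letter and at the end. The sample is $\{W_1,W_2\}$.

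Suppose the formula is satisfiable. By (i), $W_1$ and $W_2$ have a common subsequence over $\bigcup_j\Gamma_j$ that contains each of these letters at least $k-2$ times. Let its length be $\ell$. Cut each string after $h$ into $2\ell+1$ pieces, with the letters of this subsequence as the even-numbered pieces. The inserted letters ensure that no piece is empty. By Lemma 12, one step leaves each letter of $\bigcup_j\Gamma_j$ with at most $2(k-1)-(k-2)=k$ types. Every other letter has one type.

Conversely, suppose the instance is positive. Choose a clean $j$ and apply Lemma 13 to the occurrences of letters of $\Gamma_j$. This gives a common supersequence of $pw_1$ and $pw_2$ that contains every letter at most $k$ times. Strip $p$ and apply (ii).

Finally, $|\Sigma|\le N=O(m)$ for fixed $u$ and $k$, which gives the bound under ETH. □

### *6.3. Removing the value from the parameter*

**Thm. 16** L-MAX *and* L-SUM *are* W[1]*-hard in $u+|\Sigma|$.*

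**Proof.** Take an instance $w_1,\dots,w_q,\lambda$ of the supersequence problem over the fixed alphabet $\Gamma$. We may assume that $q\ge2$, that the words are distinct, and that $1\le\lambda\le\sum_i|w_i|$. Put $u=q-1$ and $\gamma=|\Gamma|$.

The *$\ell$-spacing* of a word $b_1\cdots b_r$ with filler letter $f$ is
$$f^{2\ell+1}b_1f^{2\ell+1}\cdots b_rf^{2\ell+1}.$$
Suppose the word embeds at positions $n_1<\dots<n_r$ in a word $z$ with $|z|\le\ell$. Then its spacing can be cut into $2|z|+1$ non-empty pieces such that $b_i$ is piece number $2n_i$. Indeed, each run of fillers has to supply between $1$ and $2\ell+1$ pieces. We call this *cutting along $z$*.

*The max-value.* Let $\pi$ permute $\Gamma$ in a single cycle, and put
$$y_i=w_i\,\#\,\pi(w_i)\,\#\cdots\pi^{\gamma-1}(w_i)\,\#.$$
Call a common supersequence of the $y_i$ *balanced* if it contains each letter of $\Gamma$ at most $\lambda$ times and $\#$ at most $\gamma$ times.

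A solution $z$ for the $w_i$ gives the balanced word $z\#\pi(z)\#\cdots\pi^{\gamma-1}(z)\#$. Conversely, every $y_i$ must use all separators of a balanced word. One of the $\gamma$ parts preceding them has length at most $\lambda$, and undoing the permutation turns it into a solution. So a balanced word exists exactly if the given instance is positive.

Let $M=14u^2+1$, and take disjoint copies $\Gamma_j$ of $\Gamma\cup\{\#\}$. Let $V_{ij}$ be the $\gamma(\lambda+1)$-spacing of $y_i$ written over $\Gamma_j$, with one common filler $f$. Let $k$ be the total number of fillers, so that $k>\max(\lambda,\gamma)$. Let $p_j$ contain the copy of $\#$ exactly $k-\gamma$ times and every other letter of $\Gamma_j$ exactly $k-\lambda$ times. Put $S_{ij}=p_jV_{ij}$. The alphabet has $O(u^2)$ letters.

If a balanced word exists, cut each $p_j$ into letters and each $V_{ij}$ along that word. Lemma 12 gives max-value at most $k$. Conversely, given a solution of L-MAX, apply Lemma 13 to the letters of $\Gamma_j$ for a clean $j$. Stripping $p_j$ leaves a balanced word.

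*The sum-value.* Let $M=29u^3$, and take disjoint copies $\Gamma_j$ of $\Gamma$. Let $V_{ij}$ be the $\lambda$-spacing of $w_i$ written over $\Gamma_j$, with a filler $f_i$ private to string $i$. Let $\Phi$ be the total number of fillers. With new letters $e_j$, put
$$K=\Phi+M\lambda+2,\qquad S_{ij}=e_j^KV_{ij},\qquad k=1+\Phi+M(K+\lambda).$$
Then $k<(M+1)K$, and the alphabet has $O(u^3)$ letters.

If a solution $z$ exists, cut each $e_j^K$ into letters and each $V_{ij}$ along $z$. Lemma 12 gives sum-value at most $k$.

Conversely, consider a solution of L-SUM. Suppose that, for every clean $j$, all classes of occurrences of $e_j$ have at most $u$ members. Since $e_j$ occurs $(u+1)K$ times, the sum-value is at least
$$(M-14u^2)\frac{u+1}{u}K=(M+15u^2-14u)K\ge(M+1)K>k,$$
a contradiction. So for some clean $j$ there is a class with at least $u+1=q$ members. By Lemma 13 it has exactly one in each string, and by Lemma 6 it lies in a free column. Lemma 5(c) now shows that each string has exactly one touched occurrence.

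Consequently, Lemma 13 applies to the set of *all* untouched, non-exceptional occurrences. This set has at most $k$ classes. Inserting the at most $10u^2$ remaining occurrences gives a common supersequence of $W_1,\dots,W_q$ of length at most $k+10u^2<k+M$.

This supersequence contains $h$, at least $\Phi$ fillers, and at least $K$ copies of each $e_j$. Hence fewer than $M(\lambda+1)$ of its positions carry letters of $\bigcup_j\Gamma_j$. Its projection to some $\Gamma_j$ has length at most $\lambda$, and is a common supersequence of the copies of $w_1,\dots,w_q$. □

## 7. Conclusions and Future Research

Table 1 collects the results. Its lower bounds apply to every learner that finds a grammar of value at most $k$ within $u$ steps whenever there is one, and reports failure otherwise.

| Parameter | FL-SUM | FL-MAX | L-SUM | L-MAX |
|---|---|---|---|---|
| $u$ | W[1]-hard | W[3]-hard | W[1]-hard | NP-complete for $u=1$ |
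| $u+\lvert\Sigma\rvert$ | W[1]-hard | W[1]-hard | W[1]-hard | W[1]-hard |
| $u+k$ | FPT† | FPT | FPT† | NP-complete for $u=1$, $k=3$ |
| $u+k+\lvert\Sigma\rvert$ | FPT† | FPT† | FPT† | FPT† |

Table 1: The step-bounded consistency problems. Entries marked † follow from statements in [4], whose proofs are repaired by Corollary 8.

Costa Florêncio and Fernau regard $|\Sigma|$ as their least realistic parameter, because natural lexicons are large. For structures, this parameter is unnecessary. For the max-value problem on strings, an exponential dependence on it is unavoidable under ETH, even for one step.

Several questions remain. We have not determined the complexity of L-MAX for fixed $u$ and $k\le2$. We do not know whether FL-MAX with parameter $u$ belongs to W[3]. Finally, our results do not settle the variant proposed in [4, Sec. 9] in which the grammar to be reached is part of the input.
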